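# How Much Harder Is Transductive Multi-Label Learning than PAC Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dughmi, Kalayci and York proved that the agnostic PAC and transductive models have essentially the same sample complexity for binary classification. They conjectured the same for most natural losses. We study the nearest generalization of their setting, in which each example carries $k$ binary labels and predictions are scored by the Hamming loss. We prove two results.

1. The conjectured equivalence fails. There are finite classes for which transductive learning needs $\Omega(\min\{\sqrt k,1/\epsilon\})$ times as many examples as PAC learning. In particular, the known $1/\epsilon$ overhead for reducing transductive to PAC learning is necessary, even for a standard metric loss.
2. This separation is the largest possible. For every class the ratio is $O(\sqrt k)$ when $\epsilon\le k^{-1/2}\log^{-4}k$. For all remaining $\epsilon$, our bounds match up to logarithmic factors.

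The exponent $1/2$ comes from balancing two ways of making a class hard in the PAC model. Our construction resists both, and our upper bound shows that no class can resist both more successfully.

## 1 Introduction

A PAC learner faces independent draws from a distribution. A transductive learner faces a sample chosen by an adversary, and is tested on one example hidden from it at random. In the realizable setting the two tasks are known to be about equally hard [1, 2, 8].

In the agnostic setting, Dughmi, Kalayci and York [8] converted transductive learners into PAC learners for every bounded loss, at an additive cost in examples. They proved the converse for binary classification and conjectured that it holds much more widely. The general converse that is available, due to Asilis et al. [2], multiplies the sample size by $1/\epsilon$.

This paper determines how far the converse extends when one binary label is replaced by $k$ of them. It survives with an extra factor of $\sqrt k$, and that factor cannot be reduced.

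### 1.1 Background

In multi-label classification the label set is $\mathcal Y=\{\pm1\}^k$. The loss is the normalized Hamming distance
$$\ell(a,y)=\frac{|\{j:a_j\ne y_j\}|}{k}=\frac12-\frac{\langle a,y\rangle}{2k}.$$
This is a metric, and $k=1$ is binary classification. Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Learners may be randomized and may output predictors outside $\mathcal H$.

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y)$. The *excess error* of $f$ is $L_{\mathcal D}(f)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)$, which can be negative. Let $m_{\rm PAC}(\epsilon)$ be the least number of i.i.d. examples with which some learner, for every $\mathcal D$, has excess error at most $\epsilon$ with probability at least $3/4$. Repetition and validation give confidence $1-\delta$ with $O(\log(1/\delta)(m_{\rm PAC}(\epsilon/2)+\epsilon^{-2}))$ examples.

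The transductive model goes back to Haussler, Littlestone and Warmuth [10], and we use the agnostic version of [2, 8]. For $S=((x_i,y_i))_{i\le n}$, write $S_{-i}$ for $S$ without its $i$-th example. The optimal transductive error is
$$\epsilon_{\rm Tr}(n)=\inf_{\mathcal A}\sup_S\left[\frac1n\sum_i\mathbb E\,\ell(\mathcal A(S_{-i})(x_i),y_i)-\min_{h\in\mathcal H}\frac1n\sum_i\ell(h(x_i),y_i)\right].$$
Let $m_{\rm Tr}(\epsilon)$ be the least $n$ from which this error stays at most $\epsilon$.

In [8], two sample complexities are *essentially equivalent* if they agree up to absolute constants multiplying the error and confidence parameters, and up to an additive polynomial in their inverses. For a constant $A$, we accordingly study
$$\Gamma_A(k,\epsilon)=\sup_{\mathcal H}\frac{m_{\rm Tr}(A\epsilon)}{m_{\rm PAC}(\epsilon)+\epsilon^{-2}},$$
where the supremum is over PAC learnable classes.

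Two upper bounds follow from earlier work. The first is the reduction of [2]. Suppose a learner has expected excess error $O(\epsilon)$ with $m$ examples, and feed it $m$ draws with replacement from $S_{-i}$. These can be coupled with draws from all of $S$, except with probability $m/n$. Thus $n=m/\epsilon$ gives transductive error $O(\epsilon)$. After boosting the confidence to $1-\epsilon$, this shows, for a large enough constant $A$,
$$\Gamma_A(k,\epsilon)=O(\epsilon^{-1}\log(2/\epsilon)).\tag{1}$$
The second treats the coordinates separately. Raman, Subedi and Tewari [11] showed that a class is learnable under Hamming loss exactly when each coordinate is. Applying the binary theorem of [8] to each coordinate gives a ratio of $O(k^2)$ for small $\epsilon$.

For multiclass 0-1 loss, Dewasurendra [7] recently showed that the two models have the same rate up to logarithms, however many labels there are. Bergam, Deng and Hsu [3] study the price of transduction for a different, multi-group objective. We know of no published separation of the two agnostic models for a metric loss.

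### 1.2 Our Results

We address the following question.

> *By what factor can transductive learning be harder than PAC learning when every example has $k$ binary labels?*

Our main result is a family of examples.

**Informal Theorem 1.** *There are multi-label classes whose agnostic transductive sample complexity exceeds their agnostic PAC sample complexity by a factor $\Omega(\min\{\sqrt k,1/\epsilon\})$.*

Both sample complexities can be scaled up arbitrarily while $k$ and $\epsilon$ stay fixed. No additive term depending only on $k$ and $\epsilon$ can therefore close the gap, and the conjecture of [8] fails for the Hamming loss. Our second result shows that no class does worse.

**Informal Theorem 2.** *For every multi-label class and all small $\epsilon$, the transductive sample complexity is at most $O(\sqrt k)$ times the PAC sample complexity, up to an additive $O(\sqrt k/\epsilon^2)$.*

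The case $k=1$ recovers the comparison in [8] up to constants. The precise combined statement is as follows.

**Corollary.** *There is an absolute constant $A_0$ such that the following holds for all $A\ge A_0$, $k\ge4$ and $\epsilon<1/(100A^2)$. With $M=\min\{\sqrt k,1/\epsilon\}$,*
$$\Omega(M/A^2)\le\Gamma_A(k,\epsilon)\le O(M\log^2M).$$
*If also $\epsilon\le k^{-1/2}\log^{-4}k$, then $\Gamma_A(k,\epsilon)=\Theta(\sqrt k)$ for fixed $A$.*

Here is the idea behind the example. A hypothesis stores one bit for each of $d$ points. Its output at a point leans toward that bit by a small amount $\gamma$, spread over all $k$ coordinates. The rest of the output is noise that identifies $k$ of the stored bits.

A transductive adversary assigns all-plus and all-minus labels by fair coins, and forces error about $\gamma\sqrt{d/n}$. A PAC adversary has to bias its coins for a hypothesis to gain anything. The learner can then stake all $k$ coordinates on the sample majority, while a hypothesis stakes only a net fraction $\gamma$. This leaves error about $\gamma^2\sqrt{d/m}$. The PAC adversary can instead align its labels with the noise, but this exposes the hypothesis and gives error about $\sqrt{d/(km)}$. The two PAC terms balance at $\gamma=k^{-1/4}$.

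Several ingredients have precedents. Labels that identify a hypothesis come from the Cantor classes of [5, 6]. Focusing on the places where good predictors disagree is in the spirit of [4, 9]. The upper bound uses the local packing method (see [15]), a variant of Assouad's hypercube, and a theorem of Rudelson and Vershynin [12].

Section 2 proves Informal Theorem 1, and Section 3 proves Informal Theorem 2 and the corollary. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and logarithms are natural.

## 2 Separation for Multi-Label Classification

This section constructs the separating classes.

**Theorem 1.** *For all integers $4\le t\le k$ and $B\ge1$, there is a finite class on $tB$ points with the following properties.*

1. *For every $n$, $\ \epsilon_{\rm Tr}(n)\ge\frac1{10}t^{-1/4}\min\{1,\sqrt{tB/n}\}$.*
2. *For every $m\ge1$, some learner with $8m$ examples has, for every distribution,*
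$$\mathbb E\,(\text{excess error})_+\le C\left(\sqrt{B/m}+B\sqrt t/m\right).$$

*Consequently,*
$$m_{\rm Tr}(\epsilon)\ge\frac{B\sqrt t}{100\epsilon^2}\quad\text{for }\epsilon<\frac{t^{-1/4}}{10},\qquad m_{\rm PAC}(\epsilon)\le CB\left(\frac1{\epsilon^2}+\frac{\sqrt t}{\epsilon}\right).$$

Taking $t=\min\{k,\lfloor\epsilon^{-2}\rfloor\}$ gives the claimed separation. Part 2 also bounds the expected excess error. So when $k\ge\epsilon^{-2}$, the factor $1/\epsilon$ in the reduction of [2] is optimal up to a constant.

Set $\gamma=t^{-1/4}$, and let $\mathbf 1\in\mathbb R^k$ be the all-ones vector. We view functions $[t]\to\mathbb R^k$ as $t\times k$ arrays, with the entrywise inner product and Euclidean norm. The class is built from the following code.

**Lemma 2.** *There are functions $h_\sigma:[t]\to\{\pm1\}^k$, indexed by $\sigma\in\{\pm1\}^t$, with the following properties. Put $\zeta_\sigma(x)=h_\sigma(x)-\gamma\sigma_x\mathbf 1$.*

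*(a) For every $x$ and uniformly random $\sigma$, $\ \mathbb E[\sigma_x\langle h_\sigma(x),\mathbf 1\rangle]\ge\gamma k/2$.*

*(b) For every array $w$ and every set $F$ of $t$ indices, some $\sigma\in F$ has $\langle w,\zeta_\sigma\rangle\le C\sqrt k\,\|w\|$.*

*(c) For every set $F$ of at most $t$ indices, all $(x_i,y_i)_{i\le N}$ in $[t]\times\{\pm1\}^k$, and independent fair signs $\xi_i$,*
$$\mathbb E\max_{\sigma\in F}\Big|\sum_i\xi_i\langle h_\sigma(x_i),y_i\rangle\Big|\le Ck\sqrt N.$$

The domain is $[B]\times[t]$, which we view as $B$ blocks of $t$ points. A hypothesis chooses an index $\sigma$ separately for each block and equals $h_\sigma$ on that block. The PAC learner treats each block separately, as follows.

> **Algorithm 1: Learning one block.**
>
> **Data:** four independent samples from $\mathcal D$, each of size Poisson$(m)$.
>
> 1. For $l=1,\dots,4$, let row $x$ of the array $T^{(l)}$ be the sum of the labels seen at point $x$ of the block in sample $l$.
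> 2. Set $f=\operatorname{sign}T^{(1)}$ and $f'=\operatorname{sign}T^{(2)}$ entrywise. Replace zeros by independent fair signs.
> 3. Set $U_{xj}=T^{(3)}_{xj}(1-f_{xj}f'_{xj})$.
> 4. Let $F$ consist of the $t$ indices $\sigma$ with the largest $\langle U,\zeta_\sigma\rangle$.
> 5. **Output** the $g\in\{f\}\cup\{h_\sigma:\sigma\in F\}$ that maximizes $\langle T^{(4)},g\rangle$.

Step 3 keeps only the entries on which two independent majority votes disagree. The learner searches for hypotheses using those entries alone.

**Lemma 3.** *Fix a block. Let $\theta$ be $m$ times its probability under $\mathcal D$, and let $\nu=\mathbb E\,T^{(1)}$. The output $g$ of Algorithm 1 satisfies*
$$\mathbb E\Big(\max_\sigma\langle\nu,h_\sigma\rangle-\langle\nu,g\rangle\Big)_+\le Ck(\sqrt\theta+\sqrt t).$$

We first deduce the theorem from these two lemmas.

*Proof of Theorem 1.* For part 1, spread $n$ examples as evenly as possible over the $tB$ points, with $n_z$ of them at point $z$. Label each by $\mathbf 1$ or $-\mathbf 1$ using an independent fair coin. Every learner has expected leave-one-out loss $1/2$.

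Let $\Xi_z$ be the sum of the coins at $z$. Consider the hypothesis with bits $\sigma_z=\operatorname{sign}\Xi_z$, breaking ties fairly. These bits are uniform and independent of the values $|\Xi_z|$. We use Lemma 2(a) and the inequality $\mathbb E|\Xi_z|\ge\sqrt{n_z/3}$. The expected loss of this hypothesis is below $1/2$ by at least
$$\frac{\gamma}{4n}\sum_z\sqrt{n_z/3}\ \ge\ \frac{\gamma}{4\sqrt6}\min\{1,\sqrt{tB/n}\}.$$
Some fixed labeling attains this gap, and $4\sqrt6<10$.

For part 2, run Algorithm 1 on every block, using the same four samples. The excess error is $1/(2km)$ times the sum over blocks of $\max_\sigma\langle\nu,h_\sigma\rangle-\langle\nu,g\rangle$. The values $\theta$ sum to $m$. By Lemma 3 and Cauchy–Schwarz, the expected positive part of the excess error is at most $C(\sqrt{Bm}+B\sqrt t)/m$.

The four samples need more than $8m$ examples with probability at most $1/(4m)$, by Chebyshev's inequality. In that case output anything, which adds at most $1/(4m)$ to the bound. The bound on $m_{\rm PAC}$ follows from Markov's inequality. ∎

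### 2.1 Proof of Lemma 2: A Random Code

Choose all entries $h_\sigma(x)_j\in\{\pm1\}$ independently, with mean $\gamma\sigma_x$. The entries of the arrays $\zeta_\sigma$ are then independent and centered, and each lies in an interval of length 2.

For fixed $x$, property (a) concerns an average of $2^tk$ independent signs with mean $\gamma$. By Chebyshev's inequality and a union bound, it fails with probability at most
$$\frac{4t}{2^tk\gamma^2}\le\frac{4\sqrt t}{2^t}\le\frac12.$$
Properties (b) and (c) follow from a single decomposition.

**Claim 4.** *With probability at least $0.9$, the following holds for every nonempty set $F$ of at most $t$ indices. There are decompositions $\zeta_\sigma=\zeta'_\sigma+\zeta''_\sigma$ for $\sigma\in F$, which may depend on $F$, such that*
$$\sum_{\sigma\in F}\langle\zeta'_\sigma(x),v\rangle^2\le Ck\|v\|^2\quad\text{for all }x\in[t],\ v\in\mathbb R^k,\tag{2}$$
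$$\sum_{\sigma\in F}\|\zeta''_\sigma\|^2\le32k|F|.\tag{3}$$

*Proof.* Fix $F$, and let $K$ be the closed convex set of families $(\zeta'_\sigma)_{\sigma\in F}$ satisfying (2). An $|F|\times k$ matrix with independent, centered, bounded entries has operator norm at most $C\sqrt k$, except with probability $2e^{-k}$ [14, Theorem 4.4.5]. A union bound over $x$ shows that $Z=(\zeta_\sigma)_{\sigma\in F}$ belongs to $K$ with probability at least $1/2$.

Talagrand's inequality [13] says that, for convex $K$ and independent coordinates in intervals of length 2,
$$\Pr[Z\in K]\cdot\Pr[\operatorname{dist}(Z,K)\ge r]\le e^{-r^2/16}.$$
Hence $\operatorname{dist}(Z,K)^2>32k|F|$ has probability at most $2e^{-2k|F|}$. There are at most $2^{ts}\le e^{ks}$ sets of size $s$. The total failure probability is therefore at most $2\sum_{s\ge1}e^{-ks}<0.1$. ∎

Fix a code satisfying (a) and Claim 4. For (b), Cauchy–Schwarz and (2) give
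$$\sum_{\sigma\in F}\langle w,\zeta'_\sigma\rangle^2\le t\sum_x\sum_{\sigma\in F}\langle w(x),\zeta'_\sigma(x)\rangle^2\le Ctk\|w\|^2.$$
By (3), the same bound holds for $\zeta''$. Averaging over the $t$ members of $F$ proves (b).

For (c), apply Claim 4 to a nonempty $F'\subseteq F$. Since $\|y_i\|^2=k$, Markov's inequality gives some $\sigma\in F'$ with both
$$\sum_i\langle\zeta'_\sigma(x_i),y_i\rangle^2\le\frac{Ck^2N}{|F'|}\qquad\text{and}\qquad\|\zeta''_\sigma\|^2\le96k.$$
Start with $F'=F$ and repeatedly remove such an index, keeping its decomposition. Each value of $|F'|$ occurs once.

Define the array $W(x)=\sum_{i:x_i=x}\xi_iy_i$. The sum in (c) equals $\langle W,h_\sigma\rangle$, which we split into three parts.

- Since $\mathbb E\|W\|^2=kN$, we have $\mathbb E\max_\sigma|\langle W,\zeta''_\sigma\rangle|\le Ck\sqrt N$.
- The fourth moment of a Rademacher sum is at most three times its squared variance. Hence $\mathbb E\max_\sigma\langle W,\zeta'_\sigma\rangle^4\le Ck^4N^2\sum_{s\ge1}s^{-2}\le Ck^4N^2$.
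- The remaining part is $\gamma\sum_i\xi_i\sigma_{x_i}\langle\mathbf 1,y_i\rangle$. By the maximal inequality for at most $t$ Rademacher sums, its expected maximum absolute value is at most $\gamma k\sqrt{2N\log(2t)}\le Ck\sqrt N$.

Adding the three bounds proves (c). ∎

### 2.2 Proof of Lemma 3: Majority Votes and Short Lists

Let $\theta_x$ be $m$ times the probability of point $x$, so that $\theta=\sum_x\theta_x$. Define the arrays $a=\mathbb Ef$ and $u=\mathbb EU$. Because the sample sizes are Poisson, the data at different points are independent.

We first analyze one entry $(x,j)$ with $\theta_x>0$. In the next claim and its proof, array symbols denote that entry. Entries with $\theta_x=0$ satisfy the claim trivially.

**Claim 5.** *We have $\operatorname{Var}(\nu f)\le4\theta_x$ and $\mathbb EU^2\le10\theta_x$. Moreover, for every $\sigma$,*
$$\nu(h_\sigma-a)\le u\,\zeta_\sigma+C\gamma^2(1+\sqrt{\theta_x}).\tag{4}$$

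*Proof.* The entry $T=T^{(1)}$ is a difference of independent Poisson variables with means $(\theta_x\pm\nu)/2$. It has mean $\nu$ and variance $\theta_x$. For $s>0$, the ratio $\Pr[T=s]/\Pr[T=-s]$ equals $((\theta_x+\nu)/(\theta_x-\nu))^s$. Thus $a$ has the sign of $\nu$, and
$$|a|=\mathbb E\tanh\big(|T|\operatorname{artanh}(|\nu|/\theta_x)\big)\ge\mathbb E\tanh(|T||\nu|/\theta_x),$$
with the limiting interpretation when $|\nu|=\theta_x$.

If $\theta_x\ge1$, then $\mathbb ET^4\le C(\mathbb ET^2)^2$. The Paley–Zygmund inequality then gives $|T|\ge\sqrt{\theta_x}/2$ with probability at least $c$. If $\theta_x<1$, then $|T|\ge1$ with probability at least $\theta_x/e$. In both cases,
$$|a|\ge c\min\Big\{1,\frac{|\nu|}{1+\sqrt{\theta_x}}\Big\}.\tag{5}$$

Chebyshev's inequality gives $\nu^2(1-|a|)\le2\theta_x$. Therefore
$$\operatorname{Var}(\nu f)=\nu^2(1-a^2)\le4\theta_x.$$
Since $T^{(3)}$, $f$ and $f'$ are independent,
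$$u=\nu(1-a^2),\qquad\mathbb EU^2=2(\theta_x+\nu^2)(1-a^2)\le10\theta_x.$$
In particular, $|u|\le\min\{|\nu|,2\sqrt{\theta_x}\}$. Together with (5), this yields
$$|u|\le C|a|(1+\sqrt{\theta_x}).\tag{6}$$

Now use $|h_\sigma|=1$, $\nu a\ge0$ and $|u|\le2|\nu|(1-|a|)$ to obtain
$$\nu(h_\sigma-a)=uh_\sigma+\nu a^2h_\sigma-\nu a\le uh_\sigma-|\nu||a|(1-|a|)\le uh_\sigma-\tfrac12|u||a|.$$
As $h_\sigma=\zeta_\sigma+\gamma\sigma_x$, the right side is at most $u\zeta_\sigma+|u|(\gamma-|a|/2)_+$. Finally, $|a|(\gamma-|a|/2)_+\le\gamma^2/2$, so (6) gives (4). ∎

We return to arrays. Let $\sigma^*$ maximize $\langle\nu,h_\sigma\rangle$. Sum (4) over all entries, using $\sum_x\sqrt{\theta_x}\le\sqrt{t\theta}$ and $\gamma^2=t^{-1/2}$:
$$\langle\nu,h_{\sigma^*}-a\rangle\le\langle u,\zeta_{\sigma^*}\rangle+Ck(\sqrt\theta+\sqrt t).$$
If $\sigma^*\notin F$, then Lemma 2(b) and the choice of $F$ imply $\langle U,\zeta_{\sigma^*}\rangle\le C\sqrt k\|U\|$. In that case $\langle\nu,h_{\sigma^*}-f\rangle\le Q$, where
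$$Q=|\langle\nu,f-a\rangle|+|\langle U-u,\zeta_{\sigma^*}\rangle|+C\sqrt k\|U\|+Ck(\sqrt\theta+\sqrt t).$$
If $\sigma^*\in F$, then $h_{\sigma^*}$ is itself a candidate in step 5. Either way, some candidate $g'$ has $\langle\nu,h_{\sigma^*}-g'\rangle\le Q$.

To bound $\mathbb EQ$, note that different rows are independent. Within a row, the standard deviation of a sum is at most the sum of the standard deviations. By Claim 5, each of the first two terms of $Q$ has expectation at most $Ck\sqrt\theta$. Also $\mathbb E\|U\|\le\sqrt{10k\theta}$. Hence $\mathbb EQ\le Ck(\sqrt\theta+\sqrt t)$.

Step 5 loses at most $2\max_{g'}|\langle T^{(4)}-\nu,g'\rangle|$ relative to the best candidate. Condition on the candidates, which are independent of $T^{(4)}$. By Jensen's inequality, replacing $\nu$ with an independent copy $\tilde T$ of $T^{(4)}$ can only increase the expected maximum.

The difference $T^{(4)}-\tilde T$ is a sum over Poisson$(2\theta)$ examples with independent fair signs. Lemma 2(c) for the list, and a variance bound for $f$, show that the expected loss in step 5 is at most $Ck\sqrt\theta$. This proves Lemma 3. ∎

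## 3 Optimality of the Separation

We now prove a matching bound for every class.

**Theorem 6.** *There is an absolute constant $A_0$ such that, for every class with labels in $\{\pm1\}^k$ and every $\epsilon\le k^{-1/2}$,*
$$m_{\rm Tr}(A_0\epsilon)\le C\sqrt k\,\big(1+\epsilon^{1/2}k^{1/4}\log^2k\big)\big(m_{\rm PAC}(\epsilon)+\epsilon^{-2}\big).$$

The corollary follows at once. Its upper bounds come from Theorem 6 when $\epsilon\le k^{-1/2}$, and from (1) otherwise. Its lower bound is Theorem 1 with $t=\min\{k,\lfloor\epsilon^{-2}\rfloor\}$, since then $A\epsilon<\sqrt\epsilon/10\le t^{-1/4}/10$.

### 3.1 Preliminaries on Rademacher Complexity and Shattering

Fix a sample $((x_i,y_i))_{i\le n}$. For independent fair signs $\xi_i$, define
$$\mathfrak R=\frac1{nk}\,\mathbb E\max_{h\in\mathcal H}\sum_i\xi_i\langle h(x_i),y_i\rangle.$$

A standard subsampling learner has excess transductive error at most $\mathfrak R$. It keeps each training example with probability $1/2$ and minimizes the loss on the kept examples.

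To verify this, let $J\subseteq[n]$ be uniformly random, let $h_J$ be the minimizer on $J$, and write $\ell_i(h)=\ell(h(x_i),y_i)$. The learner's leave-one-out loss equals $\frac2n\mathbb E\sum_{i\notin J}\ell_i(h_J)$. Set $\xi_i=1$ for $i\notin J$ and $\xi_i=-1$ for $i\in J$. For every fixed $h^*\in\mathcal H$,
$$\sum_{i\notin J}\ell_i(h_J)\le\sum_{i\in J}\ell_i(h^*)+\max_h\sum_i\xi_i\ell_i(h).$$
Taking expectations and multiplying by $2/n$ gives the assertion.

In this section, $\gamma>0$ is a variable scale. A set $I\subseteq[n]$ is *$\gamma$-shattered* if there are levels $s_i\in[-1,1]$ and hypotheses $h_\sigma\in\mathcal H$, one for each $\sigma\in\{\pm1\}^I$, such that
$$\sigma_i\big(\langle h_\sigma(x_i),y_i\rangle/k-s_i\big)\ge\gamma\qquad\text{for all }i\in I.$$
Let $d(\gamma)$ be the largest size of such a set.

Rudelson and Vershynin proved that the integrals of the square roots of the uniform $L_2$ entropy and of the shattering dimension agree up to absolute constants. Combined with Dudley's inequality, this gives the following.

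**Lemma 7 (Rudelson and Vershynin [12]).**
$$\mathfrak R\le\frac C{\sqrt n}\int_0^1\sqrt{d(\gamma)}\,d\gamma.$$

### 3.2 Proof of Theorem 6

We may assume that $m=m_{\rm PAC}(\epsilon)$ is finite. Set $V=m\epsilon^2+1$. For nonempty $I\subseteq[n]$, define
$$\rho_I(f,g)=\frac1{|I|}\sum_{i\in I}\ell(f(x_i),g(x_i)).$$

The proof uses two consequences of PAC learnability, one for each adversary described in Section 1.2. The first says that the class has small covers.

**Lemma 8.** *For every $I$ and $\tau\ge4\epsilon$, the class $\mathcal H$ is covered by at most $\exp(CkV/\tau)$ balls of $\rho_I$-radius $\tau$ with centers in $\mathcal H$.*

The second says that a small ball cannot shatter a large set.

**Lemma 9.** *Let $\gamma\ge64\epsilon$. Suppose a set $I$ of size $d\ge1$ is $\gamma$-shattered by hypotheses within $\rho_I$-distance $\tau$ of some $g\in\mathcal H$. Then $\tau\ge\gamma/2$, and*
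$$\frac{\gamma^2d}{V}\le C\left(1+\frac{\tau^{3/2}}{\gamma^2}+\frac{\epsilon^2\tau^3}{\gamma^6}\right).$$

We now combine the lemmas. Fix $64\epsilon\le\gamma\le1$, and put $d=d(\gamma)$ and $D=D(\gamma)=\gamma^2d/V$. We may assume $d\ge1$. Lemma 9 with $\tau=1$ gives
$$D\le C(\gamma^{-2}+\epsilon^2\gamma^{-6}).\tag{7}$$

For a better bound at small scales, let $I$ be a shattered set of size $d$. Choose $\tau_0=\max\{4\epsilon,C_1kV/d\}$, with $C_1$ large enough that Lemma 8 gives a cover by at most $e^{d/10}$ balls of radius $\tau_0$. One ball contains $h_\sigma$ for at least $2^de^{-d/10}$ patterns $\sigma$. We have
$$2^de^{-d/10}>e^{0.59d}>\sum_{j\le d/4}\binom dj.$$
By the Sauer–Shelah lemma, these patterns shatter some $I'\subseteq I$ with $|I'|>d/4$. Since $\rho_{I'}\le4\rho_I$, Lemma 9 applies to $I'$ with radius $4\tau_0$.

Its first conclusion gives $\tau_0\ge\gamma/8>4\epsilon$. Thus $\tau_0=C_1k\gamma^2/D$, and
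$$D\le Ck\gamma.\tag{8}$$
Its second conclusion gives $D\le C(1+k^{3/2}\gamma D^{-3/2}+\epsilon^2k^3D^{-3})$. Considering which term is largest, we obtain
$$D\le C\big(1+k^{3/5}\gamma^{2/5}+\epsilon^{1/2}k^{3/4}\big).\tag{9}$$

It remains to integrate $\sqrt{d(\gamma)}=\sqrt{VD(\gamma)}/\gamma$. Divide the scales above $64\epsilon$ into three ranges.

- For $\gamma\le k^{-1/2}$, inequality (8) bounds the integral by $C\sqrt V\,k^{1/4}$.
- For $k^{-1/2}\le\gamma\le k^{-1/4}$, the first term of (9) is at most the second. The integral is at most $C\sqrt V(k^{1/4}+\epsilon^{1/4}k^{3/8}\log k)$.
- For $\gamma\ge k^{-1/4}$, inequality (7) bounds the integral by $C\sqrt V(k^{1/4}+\epsilon k^{3/4})\le C\sqrt V\,k^{1/4}$.

For $\gamma<64\epsilon$, use $d(\gamma)\le n$. Lemma 7 now shows that every sample satisfies
$$\mathfrak R\le C\epsilon+C\sqrt{\frac Vn}\;k^{1/4}\big(1+\epsilon^{1/4}k^{1/8}\log k\big).$$
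Since $V/\epsilon^2=m+\epsilon^{-2}$, this is $O(\epsilon)$ for all $n$ at least the bound in Theorem 6. ∎

Both remaining proofs run the PAC learner on examples generated by drawing a uniform index $i\in I$ and then a label for $x_i$. The points $x_i$ need not be distinct. We keep the indices as side information in the analysis.

### 3.3 Proof of Lemma 8: Independent Label Noise

If $\tau\ge1$, one ball suffices. Otherwise, consider $P$ hypotheses within distance $2\tau$ of some $g\in\mathcal H$, with pairwise distances greater than $\tau$.

Put $\beta=2\epsilon/\tau\le1/2$. For a hypothesis $h$, label index $i$ by a vector with independent coordinates and mean $\beta h(x_i)$. The excess error of a predictor $f$ is then $\beta\rho_I(f,h)$. With probability at least $3/4$, the PAC learner comes within distance $\tau/2$ of $h$, and so identifies it among the $P$ hypotheses.

The relative entropy between signs of means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. Hence $m$ examples generated by $h$ have relative entropy at most
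$$m\cdot2\tau k\cdot3\beta^2=\frac{24km\epsilon^2}{\tau}$$
from $m$ examples generated by $g$. Fano's inequality gives $\frac34\log P\le24km\epsilon^2/\tau+\log2$. Thus $\log P\le CkV/\tau$.

A maximal separated set is a cover. So the hypotheses in each ball of radius $2\tau$ are covered by $\exp(CkV/\tau)$ balls of radius $\tau$ centered in $\mathcal H$. Apply this at radii $\tau,2\tau,4\tau,\dots$ and sum the geometric series in the exponent. ∎

### 3.4 Proof of Lemma 9: A Hypercube Tilted Toward the Center

The hypotheses for the all-plus and all-minus patterns are at distance at least $\gamma$ at every index of $I$. The triangle inequality gives $\tau\ge\gamma/2$.

For the second assertion we may assume $\gamma^2d\ge2048$, because $V\ge1$. Write $g_i=g(x_i)$, and set
$$\beta=\frac{16\epsilon}{\gamma}\le\frac14,\qquad\kappa=\frac{\gamma}{8\tau}\le\frac14.$$
Draw $\sigma\in\{\pm1\}^I$ uniformly. To label an example with index $i$, choose one of two branches with equal probability.

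- Output $\chi y_i$, where $\chi$ is a fresh sign of mean $2\beta\sigma_i$.
- Output $\chi'g_i$, where $\chi'$ is a fresh sign of mean $2\beta\kappa$.

The mean label is $\beta(\sigma_iy_i+\kappa g_i)$. The tilt toward $g$ costs the nearby hypotheses little, but prevents the learner from profiting from weak evidence about $\sigma_i$. For every predictor $f$,
$$L_{\mathcal D}(g)-L_{\mathcal D}(f)=\frac\beta2G(f),\qquad G(f)=\frac1{dk}\sum_{i\in I}\langle\sigma_iy_i+\kappa g_i,\ f(x_i)-g_i\rangle.$$

We first bound the gain of $h_\sigma$. Shattering and $\rho_I(h_\sigma,g)\le\tau$ imply
$$G(h_\sigma)\ge\gamma-2\kappa\tau+R_1=\tfrac34\gamma+R_1,\qquad R_1=\frac1d\sum_i\sigma_i\big(s_i-\langle y_i,g_i\rangle/k\big).$$
Here $\mathbb ER_1^2\le4/d$.

Next let $f$ be the learner's output. Condition on all sampled indices, branches and signs, and on the learner's randomness. The bits $\sigma_i$ remain independent. Let $\hat\sigma_i$ be their conditional means.

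At a coordinate $j$ where $f(x_i)$ differs from $g_i$,
$$(\hat\sigma_iy_{ij}+\kappa g_{ij})(f(x_i)_j-g_{ij})\le2(|\hat\sigma_i|-\kappa).$$
All other coordinates contribute zero. Therefore $G(f)\le Z+R_2$, where
$$Z=\frac2d\sum_i(|\hat\sigma_i|-\kappa)_+,\qquad R_2=\frac1{dk}\sum_i(\sigma_i-\hat\sigma_i)\langle y_i,f(x_i)-g_i\rangle.$$
Conditional independence gives $\mathbb ER_2^2\le4/d$.

**Claim 10.** $\mathbb E\hat\sigma_i^4>\kappa^3\gamma/32$.

*Proof.* This moment is the same for all $i$. Suppose the claim fails. Since $(z-\kappa)_+\le z^4/\kappa^3$ for $z\ge0$, we have $\mathbb EZ\le\gamma/16$. Thus $Z\le\gamma/4$ except with probability $1/4$.

By Chebyshev's inequality, both $|R_1|$ and $|R_2|$ are at most $\gamma/8$, except with probability $512/(\gamma^2d)\le1/4$. So with probability at least $1/2$, we have $G(h_\sigma)-G(f)\ge\gamma/4$. On this event the excess error is at least $\beta\gamma/8=2\epsilon$. This contradicts the PAC guarantee for some fixed $\sigma$. ∎

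Finally, we bound the same moment from above. Let $\Xi_i$ be the sum of the first-branch signs observed at index $i$. Bayes' rule gives
$$\hat\sigma_i=\tanh(\Xi_i\operatorname{artanh}(2\beta)),\qquad\text{so}\qquad|\hat\sigma_i|\le4\beta|\Xi_i|.$$

Given $\sigma_i$, the variable $\Xi_i$ is a sum of $m$ independent variables in $\{0,\pm1\}$. Each is nonzero with probability $1/(2d)$ and has mean $\beta\sigma_i/d$. With $N=m/d$, expanding the fourth central moment gives
$$\mathbb E\,\Xi_i^4\le C\big((\beta N)^4+N^2+N\big).$$
We use this when $\beta^2N\le1$, and use $|\hat\sigma_i|\le1$ otherwise. In both cases,
$$\mathbb E\hat\sigma_i^4\le C\big((\beta^2N)^2+\beta^4N\big).$$

Write $D=\gamma^2d/V$, so that $\beta^2N\le256/D$. Comparing with Claim 10 yields
$$\frac{\gamma^4}{\tau^3}\le C\left(\frac1{D^2}+\frac{\epsilon^2}{\gamma^2D}\right).$$
Hence $D\le C\tau^{3/2}/\gamma^2$ or $D\le C\epsilon^2\tau^3/\gamma^6$, which proves the lemma. ∎

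## 4 Conclusion

For $k$ binary labels under Hamming loss, the worst-case price of the transductive model is $\Theta(\sqrt k)$ once $\epsilon$ is small. For large $k$ it reaches the general $1/\epsilon$ bound. This contrasts with multiclass 0-1 loss, where the number of labels creates no polynomial gap [7].

The proofs also measure the limits of uniform convergence. Section 3 bounds the Rademacher complexity of the loss class, which in turn bounds the transductive error. So for small $\epsilon$, the sample size certified by worst-case Rademacher complexity can exceed $m_{\rm PAC}(\epsilon)+\epsilon^{-2}$ by a factor of order $\sqrt k$, and by no more.

We have not determined whether the logarithmic factors in the corollary are needed when $\epsilon>k^{-1/2}\log^{-4}k$. A broader open question is to find a geometric parameter of a metric label space that determines the gap between the two models.
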